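# Mediation Analysis under Unmeasured Mediator-Outcome Confounding by a Single Weighted Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mediators can rarely be randomized, so their relationship with an outcome is usually open to unmeasured confounding. Wickramarachchi, Lim and Sun (2022) showed that joint mediation effects remain identified in partially linear models when the covariance of the mediators changes with the exposure. In this paper, we give a simpler proof of their result under the same assumptions. We regress the outcome on a constant, the mediators and the exposure, using the centered exposure as a weight. The confounding bias then falls entirely on the intercept, and the slopes are the parameters of interest. The argument needs no mediator residuals and no conditional moment restrictions on the observed data. It also yields a closed-form estimator whose only nuisance component is the propensity score.

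## 1 Introduction

Mediation analysis divides the effect of an exposure into a part transmitted by intermediate variables and a remaining direct part (Baron and Kenny, 1986; Robins and Greenland, 1992; Pearl, 2001). With several mediators, both parts can be computed from regression coefficients (VanderWeele and Vansteelandt, 2014). An unmeasured common cause of the mediators and the outcome biases these coefficients, even when the exposure is randomized.

Heteroscedasticity offers a remedy (Rigobon, 2003; Lewbel, 2012; Tchetgen Tchetgen et al., 2021); see Kang et al. (2024) for a review and Zou et al. (2026) for a recent extension to causal discovery. With one mediator, Fulcher et al. (2019) used it to identify the indirect effect, and Sun and Ye (2023) added the direct effect. Wickramarachchi et al. (2022, Lemma 1), henceforth WLS, identified both effects for any number of mediators. These mediation arguments all work with the residuals of the mediators given the exposure and covariates. WLS first identify the mediator regression functions. They then derive a conditional covariance restriction for each residual, add a conditional mean restriction for the direct effect, and convert these into unconditional equations by G-estimation (Robins, 1994). A rank condition gives uniqueness.

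In this paper, we replace the steps before the rank condition by the normal equations of one weighted regression. The weights, which take both signs, are borrowed from earlier work. The centered exposure is the multiplier of Robins et al. (1992). Normal equations with such weights define the causal Dantzig (Rothenhäusler et al., 2019) and its generalization by Long et al. (2023), who also relate them to Lewbel's estimator. In those two papers the weighting variable has no direct effect on the outcome, whereas here that effect is one of the targets. Our observation is that the exposure can be both the weight and a regressor: this spoils exactly one normal equation, and an intercept repairs it.

Section 2 states the assumptions and Section 3 contains the proof. Section 4 derives the resulting estimator. Section 5 gives an example in which the new argument applies but the restrictions used in the earlier proofs fail, and Section 6 concludes.

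## 2 Notation and assumptions

The observed data are $O=(Y,A,M,X)$, with outcome $Y$, scalar exposure $A$, mediators $M=(M_1,\dots,M_K)^{\mathrm T}$ and baseline covariates $X$. Further baseline covariates $U$ are unmeasured. Let $\bar\pi(X)=E(A\mid X)$ be the propensity score, and write

$$
D=A-\bar\pi(X),\qquad W=(1,M^{\mathrm T},A)^{\mathrm T},\qquad R=M-E(M\mid A,X).
$$

We keep the numbering of the assumptions in WLS.

- **A6.** $E(Y\mid A,M,X,U)=\bar\theta_1A+\bar\theta_2^{\mathrm T}M+H(X,U)$ and $E(M\mid A,X,U)=\bar\beta_1A+G(X,U)$, where the scalar function $H$ and the vector function $G$ are unrestricted.
- **A7.** $U\perp A\mid X$.
- **A8.** The derivative of $E\{\Psi(O;\theta)\}$ with respect to $\theta=(\theta_2^{\mathrm T},\theta_1)^{\mathrm T}$ is non-singular, where

$$
\Psi(O;\theta)=D\begin{pmatrix}R\,(Y-\theta_2^{\mathrm T}M)\\ Y-\theta_1A-\theta_2^{\mathrm T}M\end{pmatrix}.
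$$

The derivative in (A8) is block triangular. Its diagonal blocks are $-E(DRM^{\mathrm T})$ and $-E(DA)$. Thus, as WLS also note, (A8) says exactly that

$$
s=E(DA)=E\{\operatorname{Var}(A\mid X)\}\neq0
\quad\text{and}\quad
\Omega=E\{D\operatorname{Var}(M\mid A,X)\}\ \text{ is non-singular}.
\tag{1}
$$

We use (A8) in this form.

WLS leave integrability implicit. We take $A$, $M$ and $Y$ to be integrable, and assume that the moments $E(DWW^{\mathrm T})$ and $E(DWY)$ in our formula exist. By (A6) and the conditional Jensen inequality, the other expectations in the proof then exist too. Remark 2 shows that finite variances suffice for identification.

Assumptions (A1)–(A5) of WLS are the usual ignorability and consistency conditions for mediation, given $(X,U)$. They give the parameters their causal meaning: the natural direct and indirect effects per unit of exposure are $\bar\theta_1$ and $\bar\beta_1^{\mathrm T}\bar\theta_2$. They are not part of the identification result and are not used below.

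## 3 Identification

Let $V=M-\bar\beta_1A$. Assumption (A7) gives $E(D\mid X,U)=0$, and (A6) gives $E(V\mid A,X,U)=G$. Hence, for any $h=h(X,U)$ for which the expectations exist,

$$
E(Dh)=0,\qquad E(DVh)=E(DGh)=0.
\tag{2}
$$

Taking $h=1$ gives $E(DM)=s\bar\beta_1$, which determines $\bar\beta_1$.

Next, let $c=E(DAH)/s$. Then $D(H-c)$ is orthogonal to $1$ and $V$ by (2), and to $A$ by the choice of $c$. It is therefore orthogonal to $W$, whose entries are linear combinations of these. So by (A6),

$$
E\{DW(Y-c-\bar\theta_2^{\mathrm T}M-\bar\theta_1A)\}=E\{DW(H-c)\}=0.
\tag{3}
$$

These are the normal equations for the regression of $Y$ on $W$ with weight $D$.

It remains to check that their matrix $E(DWW^{\mathrm T})$ is invertible. By (2) with $h=1$, the invertible change of basis from $(1,M,A)$ to $(1,V,A)$ turns it into

$$
\begin{pmatrix}0&0&s\\ 0&E(DVV^{\mathrm T})&*\\ s&*&*\end{pmatrix}.
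\tag{4}
$$

By (A7), $\bar G=E(V\mid A,X)=E(G\mid A,X)$ depends on $X$ alone, so the central block is $E[D\{\operatorname{Var}(M\mid A,X)+\bar G\bar G^{\mathrm T}\}]=\Omega$. The matrix is therefore invertible by (1). This completes the proof of Lemma 1 of WLS, in the following explicit form.

**Lemma 1.** If (A6)–(A8) hold, then the distribution of $O$ determines $\bar\beta_1$, $\bar\theta_1$ and $\bar\theta_2$ through

$$
\bar\beta_1=\frac{E(DM)}{E(DA)},\qquad
\begin{pmatrix}c\\ \bar\theta_2\\ \bar\theta_1\end{pmatrix}
=\{E(DWW^{\mathrm T})\}^{-1}E(DWY).
\tag{5}
$$

The confounding function $H$ affects the solution only through the intercept $c$. The following remarks are not needed for the proof above.

**Remark 1 (mean independence).** Full conditional independence and the function $\bar G$ were used only to match the central block of (4) with $\Omega$. Formula (5) therefore holds under (A6) whenever $E(A\mid X,U)=E(A\mid X)$, $s\ne0$ and $E(DVV^{\mathrm T})$ is non-singular.

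**Remark 2 (moments).** The proof works for any weight that is a function of $(A,X)$, has mean zero given $X$, and satisfies (1) with $s$ defined as its inner product with $A$. Suppose that $A$, $M$ and $Y$ have finite variances and that $\Omega$ exists, as (A8) requires. Put

$$
T_k=D\,1(|D|\le k),\qquad t_k=E(T_k\mid X),\qquad D_k=(T_k-t_k)\,1(|t_k|\le1).
$$

Each $D_k$ is bounded and has mean zero given $X$. Also $|D_k|\le|D|+1$ and $D_k\to D$ almost surely. By dominated convergence, (1) holds with $D_k$ in place of $D$ for large $k$. Hence (5) with the weight $D_k$ identifies the parameters.

**Remark 3 (the moment equation of WLS).** Since $R=V-\bar G$ and $E(R\mid A,X)=0$, (A6) and (2) give

$$
E\{\Psi(O;\bar\theta)\}=
\begin{pmatrix}\bar\theta_1E(DRA)+E(DVH)-E(D\bar GH)\\ E(DH)\end{pmatrix}=0
$$

whenever these expectations exist. The function $E\{\Psi(O;\theta)\}$ is affine in $\theta$, so this root is unique by (A8). We thus also recover the moment equation to which WLS apply standard M-estimation theory in their Lemma 2.

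## 4 A weighted regression estimation approach

The estimator of WLS requires working models for $\bar\pi$ and for the $K$ components of $\bar G$. Formula (5) involves only $\bar\pi$. Let $\widehat E_n$ denote the average over $n$ independent copies of $O$, and let the vector $Q$ list the entries of $WW^{\mathrm T}$ and $WY$.

### 4.1 First step

Fit a model $\pi(X;\gamma)$ for the propensity score and set $\widehat D=A-\pi(X;\widehat\gamma)$. We assume the following, with $\dot\pi=\partial\pi/\partial\gamma$.

- **A9′.** $\bar\pi(X)=\pi(X;\bar\gamma)$, and $\pi$ is continuously differentiable in $\gamma$ on an open ball $N$ around $\bar\gamma$. The moments $E\{\|Q\|\sup_{\gamma\in N}\|\dot\pi(X;\gamma)\|\}$ and $E\|DQ\|^2$ are finite. Finally, $\widehat\gamma-\bar\gamma=\widehat E_n\{\ell(O)\}+o_p(n^{-1/2})$, where $\ell(O)$ has mean zero and finite variance.

### 4.2 Second step

Replace $E$ by $\widehat E_n$ and $D$ by $\widehat D$ in (5). Because the weights take both signs, this means solving the normal equations rather than minimizing a sum of squares.

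### 4.3 Inference

Let $\bar\varphi=(\bar\beta_1^{\mathrm T},\bar\theta_2^{\mathrm T},\bar\theta_1)^{\mathrm T}$. By Lemma 1, $\bar\varphi=F\{E(DQ)\}$ for a rational map $F$ that is smooth near $E(DQ)$. The estimator is $\widehat\varphi=F\{\widehat E_n(\widehat DQ)\}$. With probability tending to one,

$$
\widehat E_n(\widehat DQ)=\widehat E_n(DQ)-\widehat B(\widehat\gamma-\bar\gamma),\qquad
\widehat B=\widehat E_n\Big[Q\int_0^1\dot\pi\{X;\bar\gamma+t(\widehat\gamma-\bar\gamma)\}^{\mathrm T}\,dt\Big].
$$

The continuity and domination conditions in (A9′), with the law of large numbers, give $\widehat B\to B=E\{Q\,\dot\pi(X;\bar\gamma)^{\mathrm T}\}$ in probability. Therefore

$$
\widehat E_n(\widehat DQ)=\widehat E_n(DQ-B\ell)+o_p(n^{-1/2}).
$$

The central limit theorem and the delta method now give the following result.

**Lemma 2.** Let (A6)–(A8) and (A9′) hold, and let $\dot F$ be the derivative of $F$ at $E(DQ)$. Then

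$$
\sqrt n(\widehat\varphi-\bar\varphi)\xrightarrow{D}N\{0,\ \dot F\operatorname{Var}(DQ-B\ell)\dot F^{\mathrm T}\}.
$$

For $K=1$, the moments $E(DV)$, $E\{D(Y-\bar\theta_1A-\bar\theta_2M)\}$ and $E\{DV(Y-\bar\theta_1A-\bar\theta_2M)\}$ are those of the augmented estimating functions of Sun and Ye (2023), with every nuisance function other than $\bar\pi$ set to zero. Their robustness result requires at least one of these other functions to be correctly modeled. Equation (2) shows that a correct propensity score alone makes all three moments vanish.

## 5 Example

The following example shows that the proof does not pass through the conditional restrictions of the earlier arguments. Take $K=1$ with no measured covariates. Let $A$ be uniform on $\{-2,-1,3\}$, and let $U$ be binary with $P(U=1\mid A)$ equal to $0$, $1$ and $1/3$ at these three values. With $\varepsilon$ standard normal and independent of $(A,U)$, set

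$$
M=U+A\varepsilon,\qquad Y=U.
$$

Assumption (A6) holds with $\bar\beta_1=\bar\theta_1=\bar\theta_2=0$. Although (A7) fails, $E(A)=E(AU)=0$, so $E(A\mid U)=0$ and $D=A$. Moreover $s=14/3$ and $E(DV^2)=E(A^3)=6$. By Remark 1, formula (5) returns the true parameters, with intercept $c=2/7$.

The argument of WLS needs both $E(Y-\bar\theta_1A-\bar\theta_2M\mid A)$ and $\operatorname{Cov}(M,Y-\bar\theta_2M\mid A)$ to be free of $A$. Here they equal $E(U\mid A)$ and $\operatorname{Var}(U\mid A)=(2/9)\,1(A=3)$, and both vary with $A$. The residual-based formula for $\bar\theta_2$ (Fulcher et al., 2019; Tchetgen Tchetgen et al., 2021) gives

$$
\frac{E(DRY)}{E(DRM)}=\frac{2/9}{6+2/9}=\frac1{28}
$$

in place of the true value $0$.

## 6 Discussions

Under the assumptions of WLS, weighting the outcome regression by the centered exposure moves all of the confounding bias into the intercept. Identification then reduces to the orthogonality relation (2) and the invertibility of one matrix.

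We have not studied finite-sample performance and make no claim about efficiency. Subtracting fixed functions of $X$ from $M$ and $Y$ leaves (A6) and (1) intact, with the same parameters. Covariate adjustment is thus optional for identification, and choosing it to improve precision is a natural next question.

## References

Baron, R. M. and Kenny, D. A. (1986). The moderator–mediator variable distinction in social psychological research: Conceptual, strategic, and statistical considerations. *Journal of Personality and Social Psychology*, 51:1173–1182.

Fulcher, I. R., Shi, X., and Tchetgen Tchetgen, E. J. (2019). Estimation of natural indirect effects robust to unmeasured confounding and mediator measurement error. *Epidemiology*, 30:825–834.

Kang, H., Guo, Z., Liu, Z., and Small, D. (2024). Identification and inference with invalid instruments. arXiv:2407.19558.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics*, 30:67–80.

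Long, J. P., Zhu, H., Do, K.-A., and Ha, M. J. (2023). Estimating causal effects with hidden confounding using instrumental variables and environments. *Electronic Journal of Statistics*, 17. arXiv:2207.14753.

Pearl, J. (2001). Direct and indirect effects. In *Proceedings of the Seventeenth Conference on Uncertainty in Artificial Intelligence*, 411–420.

Rigobon, R. (2003). Identification through heteroskedasticity. *Review of Economics and Statistics*, 85:777–792.

Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics – Theory and Methods*, 23:2379–2412.

Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability for direct and indirect effects. *Epidemiology*, 3:143–155.

Robins, J. M., Mark, S. D., and Newey, W. K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. *Biometrics*, 48:479–495.

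Rothenhäusler, D., Bühlmann, P., and Meinshausen, N. (2019). Causal Dantzig: Fast inference in linear structural equation models with hidden variables under additive interventions. *Annals of Statistics*, 47:1688–1722.

Sun, B. and Ye, T. (2023). Semiparametric causal mediation analysis with unmeasured mediator-outcome confounding. *Statistica Sinica*, 33:2593–2612.

Tchetgen Tchetgen, E. J., Sun, B., and Walter, S. (2021). The GENIUS approach to robust Mendelian randomization inference. *Statistical Science*, 36:443–464.

VanderWeele, T. J. and Vansteelandt, S. (2014). Mediation analysis with multiple mediators. *Epidemiologic Methods*, 2:95–115.

Wickramarachchi, D. S., Lim, L. H. M., and Sun, B. (2022). Mediation analysis with multiple mediators under unmeasured mediator-outcome confounding. arXiv:2205.15206.

Zou, J., Li, W., and Lin, W. (2026). Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219.
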